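# A Stochastic Quasi-Newton Method Adapted to Critical Values for Non-convex Optimization with Non-uniform Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-convex stochastic problems with $(L_0,L_1)$-smoothness, Sun and Wei gave a clipped quasi-Newton method with sample complexity $\mathcal O(\kappa^2\epsilon^{-3})$, where $\kappa$ bounds the condition number of the Hessian approximations. The best first-order guarantees also have order $\epsilon^{-3}$. Under weaker assumptions than those of Sun and Wei, we give a method whose complexity is governed by the covering numbers of the objective's near-critical values. In the worst case it uses $\mathcal O(\kappa^{3/2}\epsilon^{-3})$ samples, and a diagonal shift of the Hessian approximation removes $\kappa$ altogether. With no change of parameters, the same method uses $\mathcal O(\epsilon^{-2})$ samples in expectation on every real-analytic or definable objective with a compact initial sublevel set. Degenerate saddle points and non-isolated local minima are allowed. The leading constant is proportional to the noise variance times the number of critical values, and the exponent is optimal even for quadratics.

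## 1 Introduction

The subject of this paper is the stochastic program

$$
\min_{x\in\mathbb R^d}\ F(x):=\mathbb E_{\xi\sim P}[l(x;\xi)],
$$

where $F$ may be non-convex and is accessed through gradients of sampled losses. Empirical risk minimization is the case in which $P$ is uniform on a data set.

Stochastic gradient descent finds a point with expected gradient norm at most $\epsilon$ from $\mathcal O(\epsilon^{-4})$ samples [9]. Variance reduction lowers this to $\mathcal O(\epsilon^{-3})$ [6]. The same order is known for stochastic quasi-Newton (SQN) methods [26], which multiply the gradient estimate by an approximate inverse Hessian $H_k$.

These results assume a Lipschitz gradient. Zhang et al. [25] observed that curvature can grow with the gradient norm during training, and introduced $(L_0,L_1)$-smoothness to model this. Sun and Wei [20, Theorem 3.5] extended SQN methods to that setting. If $\lambda_mI\preceq H_k\preceq\lambda_MI$ and $\kappa=\lambda_M/\lambda_m$, their sample bound is $\mathcal O(\kappa^2\epsilon^{-3})$.

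Two costs remain. First, the use of curvature information is charged a factor $\kappa^2$. Second, their method, like its first-order counterparts, is scheduled to draw order $\epsilon^{-3}$ samples on every instance. The lower bound of [1] justifies that exponent only on objectives built for the given $\epsilon$. We remove both costs with one algorithm.

### 1.1 Related work

**SGD-based methods in non-convex optimization.** The recursive gradient estimator we use comes from SARAH [17] and Spider [6]. Its $\epsilon^{-3}$ rate is minimax optimal [1]. Ji et al. [11] adapt batch sizes to observed gradient norms and obtain bounds that depend on the trajectory. Our bound depends on the objective rather than on the trajectory.

**SQN methods in non-convex optimization.** The analyses in [20, 23, 26] require uniform eigenvalue bounds on $H_k$. We use the classical angle condition instead [18]. We enforce it by a Levenberg–Marquardt shift, which yields an inexact Newton-type direction in the sense of [5].

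**Gradient clipping and non-uniform smoothness.** First-order methods attain the exponent $3$ under several versions of $(L_0,L_1)$-smoothness [4, 14, 19]. Without averaged smoothness, Liang and Luo [13] determine the optimal complexity. It depends on $L_0+L_1\epsilon$, as our worst-case bound does.

**Faster rates from the geometry of the objective.** Convex problems need $\tilde{\mathcal O}(\epsilon^{-2})$ samples [8]. The result closest to our faster rates is PAGER [7]. It reaches function error $\epsilon_f$ with $\mathcal O(\epsilon_f^{-2/\alpha})$ samples under the global inequality $\|\nabla F\|^\alpha\ge c(F-\inf F)$. That inequality excludes all non-optimal critical points, and the schedule depends on $\alpha$. Local Łojasiewicz inequalities give asymptotic, exponent-dependent rates for SGD [21], and deterministic methods admit little-$o$ refinements on each fixed objective [10]. Covering numbers of near-critical values were studied by Yomdin [24]. We know of no earlier use of them in a sample complexity bound.

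### 1.2 Our contributions

(1) We bound the sample complexity of a clipped SQN method by covering numbers of near-critical values (Theorem 3.4). The bound is non-asymptotic and has no explicit dependence on $d$.

(2) We deduce the rate $\epsilon^{-2}$ for analytic and definable objectives, and $\epsilon^{-2-d/k}$ for $C^k$ objectives (Corollary 3.6). The algorithm is not told which case holds. These rates also improve on the general first-order guarantees.

(3) In the worst case, we lower $\kappa^2$ to $\kappa^{3/2}$ for the unmodified quasi-Newton direction, and to $1$ for a shifted direction (Theorem 4.3).

Table 1 compares the bounds. Its last two rows assume a compact initial sublevel set.

**Table 1: Sample complexity under averaged $(L_0,L_1)$-smoothness**

| Reference | Algorithm type | Further structure | Complexity |
|---|---|---|---|
| $(L_0,L_1)$-Spider [19] | first-order | none | $\mathcal O(\epsilon^{-3})$ |
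| ClippedSQN [20] | quasi-Newton | none | $\mathcal O(\kappa^2\epsilon^{-3})$ |
| This paper | quasi-Newton | none | $\mathcal O(\kappa^{3/2}\epsilon^{-3})$ |
| This paper | shifted quasi-Newton | none | $\mathcal O(\epsilon^{-3})$ |
| This paper | shifted quasi-Newton | $C^k$, $k>d$ | $\mathcal O(\epsilon^{-2-d/k})$ |
| This paper | shifted quasi-Newton | analytic or definable | $\mathcal O(\epsilon^{-2})$ |

## 2 Preliminaries

Fix an initial point $x_0$ and write

$$
\Delta=F(x_0)-\inf F<\infty,\qquad X_0=\{x:F(x)\le F(x_0)\},\qquad L(s)=L_0+L_1s,
$$

where $L_0>0$ and $L_1\ge0$. Both $L(s)$ and $s/L(s)$ are nondecreasing. For a batch $\mathcal S$, the average of its sample gradients is $\nabla l(x;\mathcal S)$. In formal statements, $\mathcal O(\cdot)$ and $C$ involve only absolute constants.

### 2.1 Optimality condition

**Definition 2.1.** A random point $\tilde x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla F(\tilde x)\|\le\epsilon$.

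Our method evaluates each sample at no more than two points. Its sample bounds therefore also bound the number of gradient evaluations.

### 2.2 Near-critical values

**Definition 2.2** (cf. [24]). For $\theta>0$, let

$$
V(\theta)=\{F(x):x\in X_0,\ \|\nabla F(x)\|\le\theta\}.
$$

Let $\mathcal N(\theta,w)$ be the least positive integer $n$ such that $n$ closed intervals of length $w$ cover $V(\theta)$.

The set $V(\theta)$ lies on the real line, whatever the dimension. For every objective,

$$
\mathcal N(\theta,w)\le1+\Delta/w. \tag{1}
$$

The following two properties give much smaller covers.

**Definition 2.3.** The function $F$ is *$(M,D)$-dominated* if there are numbers $c_1,\dots,c_M$ with

$$
\min_i|F(x)-c_i|\le D\|\nabla F(x)\|\qquad\text{for all }x\in X_0.
$$

It is *weakly Łojasiewicz* if, for every critical point $x^*$ and every $\eta>0$, the inequality $|F(x)-F(x^*)|\le\eta\|\nabla F(x)\|$ holds on a neighborhood of $x^*$.

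### 2.3 Examples with few near-critical values

**Proposition 2.4.** *Let $\nabla F$ be locally Lipschitz.*

1. *If $F$ is real analytic, definable in an o-minimal structure, or convex, then it is weakly Łojasiewicz.*
2. *With no further assumption, $F+\langle b,\cdot\rangle$ is weakly Łojasiewicz for Lebesgue-almost every $b\in\mathbb R^d$.*

Part 1 covers differentiable empirical losses built from polynomials, exponentials and logarithms, including both test objectives in [20]. Part 2 shows that the property is generic. The next example has saddle points and an unbounded Hessian. Its constants depend on neither the dimension nor the eigenvalue gaps.

**Proposition 2.5.** *Let $F(x)=\frac14\|xx^T-A\|_F^2$, where $0\preceq A\preceq I$, and let $\|x_0\|\le1$. Then $F$ is $(\operatorname{rank}A+1,\,2)$-dominated.*

## 3 A Multilevel Clipped Stochastic Quasi-Newton Method

The main theorem uses only the following three assumptions.

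**Assumption 3.1** (Local averaged $(L_0,L_1)$-smoothness). Whenever $L_1\|x-y\|\le1$,

$$
\mathbb E\|\nabla l(x;\xi)-\nabla l(y;\xi)\|^2\le L(\|\nabla F(x)\|)^2\|x-y\|^2.
$$

**Assumption 3.2** (Unbiasedness and bounded variance). For every $x$,

$$
\mathbb E\nabla l(x;\xi)=\nabla F(x),\qquad \mathbb E\|\nabla l(x;\xi)-\nabla F(x)\|^2\le\sigma^2.
$$

We take $\sigma\ge\epsilon$, enlarging $\sigma$ if necessary.

**Assumption 3.3** (Angle condition). There is $a\in(0,1]$ such that, at every step, the gradient estimate $v_k$ and the matrix $H_k$ satisfy $H_kv_k\ne0$ and

$$
\langle v_k,H_kv_k\rangle\ge a\|v_k\|\,\|H_kv_k\|.
$$

The matrix $H_k$ may depend on everything observed so far, including $v_k$.

Sun and Wei [20] impose Assumption 3.1 for all pairs $x,y$. They also require that $H_k$ not depend on the current batch. Their eigenvalue bounds imply Assumption 3.3, as shown in Section 4.

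The method runs in epochs, each at an accuracy level $j\in\{1,\dots,J\}$. Set

$$
\theta_j=2^{j-2}\epsilon,\qquad J=\min\{j:a\theta_j\ge\sigma\},\qquad m_j=2^{J-j},\qquad\Gamma=2^{14}.
$$

Then $J\ge2$ and

$$
\sigma\le a\theta_jm_j=a\theta_J<2\sigma,\qquad \frac{4\sigma}{a\epsilon}\le2^J<\frac{8\sigma}{a\epsilon}. \tag{2}
$$

Every batch below consists of fresh independent samples.

**Algorithm 1: Multilevel Clipped SQN**

Start with $x=x_0$, $j=J$ and $t=0$. Repeat:

1. Run $\mathrm{Epoch}(x,j)$ and replace $x$ by its endpoint.
2. If the epoch was complete, set $j\leftarrow\min\{j+1,J\}$.
3. Otherwise, if $j\ge2$, set $j\leftarrow j-1$.
4. Otherwise, set $t\leftarrow t+1$ and run $\mathrm{Test}(x,t)$. If it accepts, stop and output $\tilde x=x$.

**Procedure $\mathrm{Epoch}(x,j)$.** Set $y_0=x$. For $k=0,\dots,m_j-1$:

1. For each $i=1,\dots,j$, draw a separate batch $\mathcal S$ and compute
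$$
v_k^i=\begin{cases}\nabla l(y_0;\mathcal S),&k=0,\quad|\mathcal S|=\Gamma jm_j^2,\\ v_{k-1}^i+\nabla l(y_k;\mathcal S)-\nabla l(y_{k-1};\mathcal S),&k\ge1,\quad|\mathcal S|=\Gamma jm_j.\end{cases}
$$
2. Put $v_k=v_k^1$. If $\|v_k\|<\theta_j$ or $\max_i\|v_k^i-v_k\|>a\theta_j/4$, return $y_k$ and call the epoch *interrupted*.
3. Generate $H_k$ and update
$$
y_{k+1}=y_k-\eta_kH_kv_k,\qquad\eta_k=\frac{a\theta_j}{4L(\|v_k\|)\,\|H_kv_k\|}.
$$

If all $m_j$ steps are taken, return $y_{m_j}$ and call the epoch *complete*.

**Procedure $\mathrm{Test}(x,t)$.** Start a counter at $0$. Repeatedly draw a batch $\mathcal S$ of size $\Gamma m_1^2$. Add $1$ to the counter if $\|\nabla l(x;\mathcal S)\|\le3\epsilon/4$, and subtract $1$ otherwise. Accept on reaching $\lceil\log_2(t+1)\rceil$, and reject on reaching $-1$.

The level update resembles the step-size control of methods based on probabilistic models [3]. Independent repetition is a standard way to increase confidence [16], and the stopping rule is a sequential test in the style of Wald [22].

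Up to estimation errors, the method drops to a more expensive level only at a near-critical value. Before it can drop to that level again, it must complete an epoch there, which lowers $F$ by a definite amount. A covering number thus limits the number of drops. An error at a cheap level could raise $F$ and force expensive work to be repeated. The $j$ copies of the estimator make the expected cost of such errors small.

Define

$$
N(\theta)=\mathcal N\!\left(\theta,\frac{a\sigma\theta}{L(\theta)}\right),\qquad
\mathcal E(\epsilon)=\sum_{j\ge1}\frac{j^2}{4^j}N(2^j\epsilon),\qquad
R(\epsilon)=\frac{\Delta L(\sigma/a)}{\sigma^2}\log^2\frac{8\sigma}{a\epsilon}.
$$

**Theorem 3.4.** *Under Assumptions 3.1–3.3, Algorithm 1 stops almost surely, and $\mathbb E\|\nabla F(\tilde x)\|\le\epsilon$. Its expected number of samples is*

$$
\mathcal O\!\left(\frac{\sigma^2}{a^2\epsilon^2}\,\mathcal E(\epsilon)+R(\epsilon)\right). \tag{3}
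$$

The algorithm needs $L_0,L_1,\sigma,a$ and $\epsilon$. It uses neither $\Delta$ nor any information about $\mathcal E$. Inserting the trivial cover (1) gives the worst-case guarantee.

**Corollary 3.5.** *Under the same assumptions, the expected number of samples is*

$$
\mathcal O\!\left(\frac{\sigma^2}{a^2\epsilon^2}+\frac{\Delta\sigma(L_0+L_1\epsilon)}{a^3\epsilon^3}\right). \tag{4}
$$

*If $\Delta$ is replaced by a known upper bound, a restarted version returns an $\epsilon$-stationary point within a deterministic budget of order (4).*

**Corollary 3.6.** *Under the same assumptions, the expected number of samples satisfies the following bounds. Here $C_F$ may depend on the instance and on $a$, but not on $\epsilon\in(0,\sigma]$.*

1. *If $F$ is $(M,D)$-dominated, it is*
$$
\mathcal O\!\left(\frac{M\sigma^2}{a^2\epsilon^2}+\frac{MD\sigma(L_0+L_1\epsilon)}{a^3\epsilon^2}+R(\epsilon)\right).
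$$
2. *If $X_0$ is compact and $F$ is weakly Łojasiewicz, then $F$ has a finite number $M$ of critical values on $X_0$, and it is at most*
$$
C\,\frac{M\sigma^2}{a^2\epsilon^2}+C_F\log^2\frac{8\sigma}{a\epsilon}.
$$
3. *If $X_0$ is compact and $F\in C^k$ with $k>d$, it is at most $C_F\,\epsilon^{-2-d/k}$.*

In part 2, the leading coefficient involves none of $L_0$, $L_1$, $\Delta$, $d$ or the Łojasiewicz exponents. The order $\sigma^2/\epsilon^2$ is already necessary for $l(x;\xi)=\frac{L_0}2\|x\|^2-\langle\xi,x\rangle$, where the task is to estimate a mean.

The lower bound of [1] also shows that the linear dependence on $\mathcal E$ cannot be improved in general. In its oracle model, each fresh sample is queried at a bounded number of points.

**Proposition 3.7.** *Let $L_1=0$ and $\sigma\ge2\epsilon$, and let $n$ exceed an absolute constant. Consider all instances, in all dimensions, that satisfy Assumptions 3.1–3.2 with $\Delta\le n\sigma\epsilon/L_0$. For constant $a$, they all have $\mathcal E(\epsilon)=\mathcal O(n)$. Any algorithm in the oracle model of [1] that returns an $\epsilon$-stationary point on all of them draws $\Omega(n\sigma^2/\epsilon^2)$ expected samples on one of them.*

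**Remark 3.8.** The accuracy proved in [20, Theorem 3.5] is of order $(1+\beta^{-2})\epsilon$, where $\beta\le\lambda_m/(1+\lambda_M^2)\le1/(2\kappa)$. Its constant contains $e^{(L_1/L_0)^2}$. Rescaling that guarantee to accuracy $\epsilon$ turns $\kappa^2$ into $\kappa^8$. Theorem 3.4 gives accuracy $\epsilon$ itself.

## 4 Generating $H_k$ with a Controllable Angle

We give two ways to satisfy Assumption 3.3. Neither draws additional samples.

### 4.1 Unmodified quasi-Newton directions

**Lemma 4.1.** *If $\lambda_mI\preceq H_k\preceq\lambda_MI$ with $\lambda_m>0$, then Assumption 3.3 holds with $a=\kappa^{-1/2}$.*

Thus every matrix sequence admitted by [20, Theorem 3.5] can be used unchanged.

### 4.2 Shifted L-BFGS directions

Let $B_k\succ0$ be any Hessian approximation. One choice is the L-BFGS matrix built from the pairs $(y_k-y_{k-1},\,v_k-v_{k-1})$, skipping pairs with nonpositive inner product. We keep the direction $B_k^{-1}v_k$ when its angle is acceptable, and shift $B_k$ otherwise.

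**Algorithm 2: Shifted Direction**

Input: $B\succ0$, $v\ne0$ and $a\in(0,1/2]$. Write $s_\mu=(B+\mu I)^{-1}v$.

1. If $\langle v,s_0\rangle\ge a\|v\|\|s_0\|$, return $s_0$.
2. Set $\mu=a\|v\|/\|s_0\|$.
3. While $\langle v,s_\mu\rangle<a\|v\|\|s_\mu\|$, double $\mu$.
4. Return $s_\mu$.

**Lemma 4.2.** *Algorithm 2 performs at most $\lceil\log_2(\operatorname{cond}(B)/a)\rceil$ doublings. Its output $s$ satisfies*

$$
\langle v,s\rangle\ge a\|v\|\|s\|,\qquad\|Bs-v\|\le2a\|v\|.
$$

The direction therefore still solves the quasi-Newton system to a prescribed relative residual. With memory $p$, an L-BFGS matrix is a multiple of $I$ plus a matrix of rank at most $2p$ [18]. Each shifted solve then costs $\mathcal O(p^2d+p^3)$ operations.

**Theorem 4.3.** *Suppose Assumptions 3.1–3.2 hold.*

1. *With $\lambda_mI\preceq H_k\preceq\lambda_MI$, Algorithm 1 finds an $\epsilon$-stationary point with expected sample complexity*
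$$
\mathcal O\!\left(\frac{\kappa\sigma^2}{\epsilon^2}+\frac{\kappa^{3/2}\Delta\sigma(L_0+L_1\epsilon)}{\epsilon^3}\right).
$$
2. *With arbitrary $B_k\succ0$, and with $H_kv_k$ computed by Algorithm 2 using $a=1/8$, the complexity is*
$$
\mathcal O\!\left(\frac{\sigma^2}{\epsilon^2}+\frac{\Delta\sigma(L_0+L_1\epsilon)}{\epsilon^3}\right).
$$

*In the second case, all bounds of Theorem 3.4 and Corollary 3.6 hold independently of the spectra of the $B_k$.*

The second case also dispenses with the sample-wise smoothness assumption that [20] uses to bound the L-BFGS eigenvalues.

## 5 Conclusion

We have bounded the cost of a clipped SQN method by covering numbers of near-critical values. The bound is minimax optimal for $L_1=0$ and constant $a$. It improves to order $\epsilon^{-2}$ for weakly Łojasiewicz objectives with a compact initial sublevel set.

The faster exponents come from the level schedule and also hold for $H_k=I$. We show that shifted curvature information costs only a constant factor, and do not prove that it accelerates the method. We have not optimized the constants or run experiments. Whether $\kappa^{3/2}$ is necessary for unmodified directions remains open.

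## Appendix A. Proofs of Propositions 2.4 and 2.5

*Proof of Proposition 2.4.* We use the Kurdyka–Łojasiewicz theorem [15, 12] in its concave form [2], applied to both $F$ and $-F$. It states the following for an analytic or $C^1$ definable function and any point $x^*$. There is a continuous concave function $\varphi$ on some interval $[0,s_0)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,s_0)$, such that

$$
\varphi'(s)\|\nabla F(x)\|\ge1,\qquad s=|F(x)-F(x^*)|,
$$

for all $x$ near $x^*$ with $s>0$. Concavity gives $s\varphi'(s)\le\varphi(s)$. Hence $s\le\varphi(s)\|\nabla F(x)\|$, and $\varphi(s)\to0$ as $x\to x^*$.

For convex $F$ and a critical point $x^*$, use $0\le F(x)-F(x^*)\le\|x-x^*\|\|\nabla F(x)\|$.

For part 2, let $Z$ be the set where $\nabla F$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula, $\nabla F(Z)$ has measure zero. Suppose $-b\notin\nabla F(Z)$, and put $F_b=F+\langle b,\cdot\rangle$. At every critical point $x^*$ of $F_b$, the map $\nabla F_b$ has an invertible derivative. Near $x^*$ we therefore have

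$$
\|\nabla F_b(x)\|\ge c\|x-x^*\|,\qquad|F_b(x)-F_b(x^*)|\le c'\|x-x^*\|^2
$$

for some $c,c'>0$. This proves the claim. ∎

*Proof of Proposition 2.5.* Put $s=\|x\|^2$. Direct calculation gives

$$
\nabla F(x)=(sI-A)x,\qquad F(x)=\tfrac14\|A\|_F^2-\tfrac14s^2+\tfrac12\langle x,\nabla F(x)\rangle.
$$

Let $\lambda$ be the point of $\operatorname{spec}(A)\cup\{0\}$ nearest to $s$. Then $\lambda\le2s$ and $|s-\lambda|\sqrt s\le\|\nabla F(x)\|$. Consequently,

$$
\left|F(x)-\tfrac14(\|A\|_F^2-\lambda^2)\right|\le\tfrac34s|s-\lambda|+\tfrac12\sqrt s\,\|\nabla F(x)\|\le\tfrac54\sqrt s\,\|\nabla F(x)\|.
$$

On $X_0$, we have $s^2/4-s/2\le F(x_0)-\frac14\|A\|_F^2\le\frac14$. Hence $\sqrt s\le\sqrt{1+\sqrt2}<8/5$. Finally, $\lambda$ takes at most $\operatorname{rank}A+1$ values. ∎

## Appendix B. Proof of Theorem 3.4

Set

$$
\delta=\frac{128}{\Gamma}=\frac1{128},\qquad h_j=\frac{a^2\theta_J\theta_j}{16L(\theta_j)}.
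$$

Monotonicity of $L(s)$ and $s/L(s)$ gives

$$
h_1\le h_j\le2^{j-1}h_1. \tag{5}
$$

We begin with a descent lemma for one epoch.

**Lemma B.1.** *Condition on the history before a level-$j$ epoch. Let $x$ and $x^+$ be its starting point and endpoint.*

1. *The probability that the epoch is interrupted and $\|\nabla F(x^+)\|>\frac98\theta_j$ is at most $\delta$.*
2. *There is a random variable $W\ge0$ with $\mathbb EW\le\delta^jh_j$ such that*
$$
F(x^+)\le F(x)-h_j\mathbf 1\{\text{complete}\}+W.
$$

*Proof.* Write $\theta=\theta_j$, $m=m_j$, $\nu=1/(\Gamma j)$ and

$$
z_k^i=\frac{v_k^i-\nabla F(y_k)}{a\theta}.
$$

The vectors $z_0^i$ are independent, and (2) gives $\mathbb E\|z_0^i\|^2\le\nu$.

Suppose step $k$ is taken. Then $\|v_k\|\ge\theta$, and

$$
\|z_k^1\|\le\tfrac14+\|z_k^i\|\qquad\text{for every }i. \tag{6}
$$

The step has length $r_k=a\theta/(4L(\|v_k\|))$, so $L_1r_k\le1/4$. Thus Assumption 3.1 applies along the step, and

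$$
L(\|\nabla F(y_k)\|)\,r_k\le L(\|v_k\|)r_k+L_1r_k\,a\theta\|z_k^1\|\le\frac{a\theta}4(1+\|z_k^1\|). \tag{7}
$$

*Estimation error.* Let $\mathbb E_k$ denote expectation given the history through the computation of $y_{k+1}$. The increments $z_{k+1}^i-z_k^i$ are conditionally centered and conditionally independent over $i$. Assumption 3.1, (6) and (7) give

$$
\mathbb E_k\|z_{k+1}^i\|^2\le\|z_k^i\|^2+\frac{\nu}{16m}\left(\tfrac54+\|z_k^i\|\right)^2\le\|z_k^i\|^2+\frac{\nu}{4m}\left(1+\|z_k^i\|^2\right).
$$

For $0\le k\le m-1$, define

$$
X_k^i=\left(1+\frac{\nu}{4m}\right)^{m-1-k}\left(1+\|z_k^i\|^2\right)-1\ \ge\ \|z_k^i\|^2,
$$

and hold all these processes constant after an interruption. Each $X^i$ is a nonnegative supermartingale, with

$$
\mathbb EX_0^i\le e^{\nu/4}(1+\nu)-1\le2\nu.
$$

By conditional independence, $\prod_{i=1}^jX_k^i$ is also a nonnegative supermartingale. Its initial mean is at most $(2\nu)^j$.

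Put $Y=\max_k\min_i\|z_k^i\|$, where $k$ ranges over the indices reached. Ville's maximal inequality gives, for $s>0$,

$$
\mathbb P\left(\max_k\|z_k^i\|\ge s\right)\le\frac{2\nu}{s^2},\qquad\mathbb P(Y\ge s)\le\left(\frac{2\nu}{s^2}\right)^j. \tag{8}
$$

By the first bound, all errors satisfy $\|z_k^i\|\le1/8$ with probability at least $1-128j\nu=1-\delta$. On this event the copies differ by at most $a\theta/4$. An interruption then implies $\|v_k\|<\theta$, and hence $\|\nabla F(y_k)\|\le\frac98\theta$. This proves part 1.

*Descent.* Put $Y'=(Y-\frac18)_+$. By (6), $\|z_k^1\|\le\frac38+Y'$ at every step taken. Jensen's inequality and Assumption 3.1, integrated along the step, give

$$
F(y_{k+1})-F(y_k)\le\langle\nabla F(y_k),y_{k+1}-y_k\rangle+\tfrac12L(\|\nabla F(y_k)\|)r_k^2.
$$

Using Assumption 3.3, (7) and $\theta\le\|v_k\|$, we obtain

$$
\begin{aligned}
F(y_{k+1})-F(y_k)&\le ar_k\left(-\|v_k\|+\tfrac18\theta+\tfrac98\theta\|z_k^1\|\right)\\
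&\le ar_k\left(-\|v_k\|+\tfrac{35}{64}\theta+\tfrac98\theta Y'\right)\\
&\le-\tfrac14ar_k\|v_k\|+\tfrac98a\theta r_kY'.
\end{aligned}
$$

Let $\bar r=a\theta/(4L(\theta))$. Then $r_k\le\bar r$ and $r_k\|v_k\|\ge\bar r\theta$. Since $\frac14a\theta\bar r=h_j/m$, each step changes $F$ by at most $(h_j/m)(-1+\frac92Y')$.

Summing proves the inequality in part 2 with $W=\frac92h_jY'$. Finally, (8) gives

$$
\mathbb EY'\le\int_{1/8}^\infty(2\nu)^js^{-2j}\,ds=\frac{(128\nu)^j}{8(2j-1)}\le\frac{\delta^j}8.
$$

Thus $\mathbb EW\le\delta^jh_j$. ∎

The next lemma shows that the stopping rule is reliable and costs no extra logarithmic factor.

**Lemma B.2.** *Let $\pi$ be the acceptance probability of $\mathrm{Test}(x,t)$, and let $\tau$ be the number of batches it draws.*

1. *If $\|\nabla F(x)\|\le5\epsilon/8$, then $\pi\ge1-\delta$.*
2. *For every $x$, we have $\pi\,(\|\nabla F(x)\|-7\epsilon/8)_+\le\epsilon/(8(t+1)^2)$.*
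3. *For every $x$, we have $\mathbb E\tau\le C(1+t\pi)$.*

*Proof.* Put $n=\lceil\log_2(t+1)\rceil$, so that $t+1\le2^n\le2t$. Let $q$ be the probability of an upward move. If $q=0$, then $\pi=0$ and $\tau=1$. Otherwise, the gambler's ruin formula gives

$$
\pi=(1+\rho+\dots+\rho^n)^{-1},\qquad\rho=(1-q)/q.
$$

By (2), each batch average has mean squared error at most $\epsilon^2/(4\Gamma)$.

In part 1, Chebyshev's inequality gives $1-q\le16/\Gamma=2^{-10}$. Hence $\pi\ge1-\rho\ge1-\delta$.

For part 2, suppose $\|\nabla F(x)\|=7\epsilon/8+s$ with $s>0$. Then

$$
q\le\frac{\epsilon^2}{4\Gamma(\epsilon/8+s)^2}\le\min\left\{2^{-10},\frac{\epsilon}{2\Gamma s}\right\}.
$$

Therefore $\pi\le(2q)^n\le8q\,4^{-n}$. It follows that $\pi s\le4\epsilon/(\Gamma(t+1)^2)$, which suffices.

For part 3, let $Z_k$ be the counter after $k$ batches. We stop all processes at $\tau$. If $q\le2/5$, then $Z_k+k/5$ is a supermartingale and $Z_k\ge-1$. Hence $\mathbb E\tau\le5$.

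For any $q$, we have $\mathbb E\tau\le(n+1)^2$. Indeed, $(Z_k+1)^2-k$ is a submartingale when $q\ge1/2$, and $(n-Z_k)^2-k$ is one when $q\le1/2$. If $q>2/5$, then $\rho<3/2$ and $1/\pi\le(n+1)(3/2)^n$. In this case,

$$
\mathbb E\tau\le(n+1)^3(3/2)^n\pi=\mathcal O(2^n\pi)=\mathcal O(t\pi).\qquad∎
$$

Now fix an integer $T$. Consider the first $T$ epochs and their tests, or the whole run if it is shorter. Let $K_j$ and $I_j$ count the complete and interrupted epochs at level $j$. Let $U$ be the sum of the variables $W$ over all these epochs.

**Lemma B.3.** *For $2\le j\le J$, let $G_j$ count the interrupted level-$j$ epochs whose endpoints have gradient norm at most $\frac98\theta_j$. On every sample path,*

$$
G_j\le66\,N(2^{j-1}\epsilon)+U/h_1.
$$

*Proof.* Write $h=h_{j-1}$ and $N=N(2^{j-1}\epsilon)=N(2\theta_j)$. The set $V(2\theta_j)$ is covered by $N$ intervals of length

$$
w=\frac{4a\sigma\theta_{j-1}}{L(4\theta_{j-1})}\le64h,
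$$

where we used $\sigma\le a\theta_J$. Extend each interval to the left by $h$. Let $\Lambda$ be the union of the extended intervals and $[F(x_0)-h,\infty)$. Let $\psi(f)$ be the Lebesgue measure of $\Lambda\cap(-\infty,f]$. The function $\psi$ is nondecreasing and $1$-Lipschitz, and

$$
\psi(F(x_0))\le N(w+h)+h\le66Nh.
$$

Suppose $n=G_j\ge1$. Let $f_1,\dots,f_n$ be the objective values at the counted endpoints, in time order. Each $f_i$ either lies in $V(2\theta_j)$ or exceeds $F(x_0)$. In both cases $[f_i-h,f_i]\subset\Lambda$, so

$$
\psi(f_i-h)=\psi(f_i)-h\ge0.
$$

After a counted epoch, the level is $j-1$. It can return to $j$ only through a complete level-$(j-1)$ epoch. Lemma B.1 therefore gives

$$
f_1\le F(x_0)+U_0,\qquad f_{i+1}\le f_i-h+U_i,
$$

where $U_i\ge0$ and $\sum_iU_i\le U$. Thus $\psi(f_{i+1})\le\psi(f_i)-h+U_i$. Summing yields

$$
h\le\psi(f_n)\le66Nh-(n-1)h+U.
$$

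Divide by $h$ and use $h\ge h_1$. ∎

*Proof of Theorem 3.4.* Define

$$
\omega_j=j^24^{-j},\qquad e_j=\mathbb E(K_j+I_j),\qquad S=\sum_{j=1}^J\omega_je_j,\qquad u=\mathbb EU/h_1.
$$

These quantities are finite because $T$ is finite. The weights satisfy $\omega_{j+1}\le\omega_j\le4\omega_{j+1}$ and $\sum_{j\ge1}\omega_j=20/27<1$.

*Total ascent.* By Lemma B.1 and (5),

$$
u\le\sum_{j=1}^J\delta(2\delta)^{j-1}e_j\le4\delta S. \tag{9}
$$

*Interrupted epochs.* For $j\ge2$, Lemmas B.1 and B.3 give

$$
\mathbb EI_j\le66N(2^{j-1}\epsilon)+u+\delta e_j.
$$

At level $1$, we have $\frac98\theta_1\le5\epsilon/8$. By Lemmas B.1 and B.2, a level-$1$ epoch is followed by a rejection with conditional probability at most $2\delta$. At most one test accepts, so $\mathbb EI_1\le1+2\delta e_1$. Since $\omega_1\le\mathcal E(\epsilon)$, we obtain

$$
\sum_{j=1}^J\omega_j\mathbb EI_j\le67\mathcal E(\epsilon)+u+2\delta S. \tag{10}
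$$

*Complete epochs.* The run starts at level $J$, so every move from $j$ to $j+1$ follows a distinct move from $j+1$ to $j$. Hence $K_j\le I_{j+1}$ for $j<J$. Summing the descent inequalities also gives $K_Jh_J\le\Delta+U$. Together with (9) and (10), this implies

$$
S\le5\sum_{j=1}^J\omega_j\mathbb EI_j+\frac{\omega_J\Delta}{h_J}+u\le335\mathcal E(\epsilon)+\frac{\omega_J\Delta}{h_J}+34\delta S.
$$

Because $34\delta<1/2$,

$$
S\le670\mathcal E(\epsilon)+\frac{2\omega_J\Delta}{h_J}. \tag{11}
$$

*Sample count.* A level-$j$ epoch draws at most $2\Gamma j^2m_j^2=2\Gamma4^J\omega_j$ samples. The epochs therefore draw at most $2\Gamma4^JS$ samples in expectation.

The number of tests is $I_1$. By Lemma B.2, their expected total number of batches is at most

$$
C\,\mathbb E\left[I_1+\sum_{t=1}^{I_1}t\,\mathbf 1\{\text{test }t\text{ accepts}\}\right]\le2C\,\mathbb EI_1\le8CS.
$$

Each of these batches has size $\Gamma4^{J-1}$. The expected total number of samples is thus $\mathcal O(4^JS)$. By (11), this is

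$$
\mathcal O\!\left(4^J\mathcal E(\epsilon)+J^2\Delta/h_J\right).
$$

From (2), we have $h_J\ge\sigma^2/(32L(\sigma/a))$, and (3) follows for the truncated run. The bound does not depend on $T$. Monotone convergence extends it to the full run and proves almost sure termination.

*Accuracy.* The output is the point at which a test accepts. Conditioning at the start of each test and using part 2 of Lemma B.2 gives

$$
\mathbb E\|\nabla F(\tilde x)\|\le\frac{7\epsilon}8+\sum_{t\ge1}\frac{\epsilon}{8(t+1)^2}\le\epsilon.\qquad∎
$$

## Appendix C. Proofs of Corollaries 3.5 and 3.6 and Proposition 3.7

*Proof of Corollary 3.5.* For $\theta\ge\epsilon$, (1) gives

$$
N(\theta)\le1+\frac{\Delta L(\theta)}{a\sigma\theta}\le1+\frac{\Delta L(\epsilon)}{a\sigma\epsilon}. \tag{12}
$$

The last expression also bounds $\mathcal E(\epsilon)$. Since $\sigma/a\ge\epsilon$, we have $L(\sigma/a)/\sigma^2\le L(\epsilon)/(a\sigma\epsilon)$. Moreover, $\log^2(8s)=\mathcal O(s^2)$ for $s\ge1$. Substitution in (3) proves (4).

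We now construct the version with a deterministic budget. Let $g=\|\nabla F(x_0)\|$. A step of length $g/L(g)$ along $-\nabla F(x_0)$ lowers $F$ by at least $g^2/(2L(g))$. This decrease is at most $\Delta$, so

$$
g\le\bar g:=\sqrt{2L_0\Delta}+2L_1\Delta.
$$

Let $n$ be the least nonnegative integer with $2^n\epsilon\ge\bar g$. Then

$$
n\le\bar g/\epsilon\le1+2\Delta L(\epsilon)/\epsilon^2.
$$

Let $Q_i$ be the bound (4), including its absolute constant, for accuracy $2^i\epsilon$ and noise parameter $\max\{\sigma,2^i\epsilon\}$. Then $Q_i\le2^{-i}Q_0+\mathcal O(a^{-2})$.

For $i=0,\dots,n-1$, run Algorithm 1 afresh from $x_0$ with these parameters. Abort the run if it requests more than $4Q_i$ samples. Return the output of the first run that finishes, or $x_0$ if none does.

By Markov's inequality, each run is aborted with conditional probability at most $1/4$. The expected gradient norm of the output is therefore at most

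$$
\sum_{i=0}^n4^{-i}2^i\epsilon\le2\epsilon.
$$

The total budget is at most $8Q_0+\mathcal O(na^{-2})=\mathcal O(Q_0)$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

*Proof of Corollary 3.6.* For part 1, the set $V(\theta)$ lies in $M$ intervals of length $2D\theta$. Hence

$$
N(\theta)\le M\left(1+\frac{2DL(\theta)}{a\sigma}\right).
$$

Use $L(2^j\epsilon)\le2^jL(\epsilon)$ and $\sum_jj^22^{-j}<\infty$ in (3).

For part 2, put $\eta=a\sigma/(2L(\sigma))$. The critical points in $X_0$ form a nonempty compact set. Cover it by finitely many open neighborhoods from Definition 2.3, taken around points of that set and with this value of $\eta$. All critical points in one such neighborhood have the same objective value. Thus $M$ is finite.

By compactness, there is $\theta_*\in(0,\sigma]$ such that $\|\nabla F\|>\theta_*$ on the rest of $X_0$. For $\theta\le\theta_*$, the set $V(\theta)$ is covered by $M$ intervals of length $2\eta\theta\le a\sigma\theta/L(\theta)$. Hence $N(\theta)\le M$. For $\theta>\theta_*$, (1) gives

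$$
N(\theta)\le N_*:=1+\frac{\Delta L(\theta_*)}{a\sigma\theta_*}.
$$

Let $j_0$ be the least positive integer with $2^{j_0}\epsilon>\theta_*$. Then $4^{-j_0}<\epsilon^2/\theta_*^2$ and $j_0\le\log_2(8\sigma/(a\epsilon))$. Since $\sum_{j\ge j_0}\omega_j=\mathcal O(\omega_{j_0})$,

$$
\mathcal E(\epsilon)\le M+\mathcal O\!\left(\frac{N_*\epsilon^2}{\theta_*^2}\log^2\frac{8\sigma}{a\epsilon}\right).
$$

Part 2 now follows from (3).

For part 3, we use the following consequence of Yomdin's quantitative Sard theorem [24]. For a $C^k$ function on $\mathbb R^d$ and a fixed ball, there is a constant $c$ with this property: for all $\theta>0$ and $0<w\le1$, the values taken at points of the ball with gradient norm at most $\theta$ can be covered by at most

$$
c\,(1+\theta/w)\,w^{-d/k}
$$

intervals of length $w$.

Choose a ball containing $X_0$, and take $w=a\sigma\theta/L(\theta)$. For $\theta$ below an instance-dependent threshold, we have $w\le1$ and $\theta/w$ is bounded. Thus $N(\theta)\le c'\theta^{-d/k}$. Above that threshold, $N(\theta)$ is bounded by (1). Therefore $\mathcal E(\epsilon)\le c''\epsilon^{-d/k}$, and (3) gives the claim. ∎

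*Proof of Proposition 3.7.* The bound on $\mathcal E$ follows from (12).

We use [1, Theorem 3], with its extension to gradients of sample losses in Section 5 of that paper. It provides absolute constants $c,c'>0$ with the following property. Under $L_0$-mean-squared smoothness, variance at most $\sigma^2$ and initial gap at most $\bar\Delta$, any randomized algorithm with a deterministic budget needs $c\bar\Delta L_0\sigma/\bar\epsilon^3$ samples to guarantee an $\bar\epsilon$-stationary point, provided that $\bar\epsilon\le\min\{\sigma,c'\sqrt{L_0\bar\Delta}\}$.

Set $\bar\Delta=n\sigma\epsilon/L_0$. Suppose an algorithm uses at most $Q$ expected samples on every instance in the class. For a constant $K\ge1$, abort it if it requests more than $KQ$ samples. This happens with probability at most $1/K$.

After an abort, run the deterministic-budget method of Corollary 3.5 with $H_k=I$ and accuracy $K\epsilon$. Its noise parameter is $\max\{\sigma,K\epsilon\}\le K\sigma$, so its budget is at most $C(1+n/K^2)\sigma^2/\epsilon^2$.

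The combined output is $2\epsilon$-stationary. For sufficiently large $n$, the cited lower bound applies with $\bar\epsilon=2\epsilon$ and gives

$$
KQ+C\left(1+\frac n{K^2}\right)\frac{\sigma^2}{\epsilon^2}\ge\frac{cn\sigma^2}{8\epsilon^2}.
$$

Choose $K$ so that $C/K^2\le c/32$, and require $n\ge32C/c$. Then $Q\ge cn\sigma^2/(16K\epsilon^2)$. ∎

## Appendix D. Proofs of Lemmas 4.1 and 4.2 and Theorem 4.3

*Proof of Lemma 4.1.* We have $\langle v,H_kv\rangle\ge\lambda_m\|v\|^2$. Since $H_k^2\preceq\lambda_MH_k$, we also have $\langle v,H_kv\rangle\ge\|H_kv\|^2/\lambda_M$. Multiply the two inequalities and take square roots. ∎

*Proof of Lemma 4.2.* The identity $v=(B+\mu I)s_\mu$ gives

$$
\langle v,s_\mu\rangle\ge\mu\|s_\mu\|^2,\qquad\|Bs_\mu-v\|=\mu\|s_\mu\|.
$$

Thus the angle test passes whenever $\mu\|s_\mu\|\ge a\|v\|$. This holds once $\mu\ge\lambda_{\max}(B)$, since then $\mu\|s_\mu\|\ge\|v\|/2$. The first positive shift is at least $a\lambda_{\min}(B)$, which proves the bound on the number of doublings.

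The residual is zero if $s_0$ is returned. Because $\|s_\mu\|$ is nonincreasing in $\mu$, the residual at the first positive shift is at most $a\|v\|$. If the test fails at some $\mu>0$, then $\mu\|s_\mu\|<a\|v\|$. The next residual therefore satisfies

$$
2\mu\|s_{2\mu}\|\le2\mu\|s_\mu\|<2a\|v\|.\qquad∎
$$

*Proof of Theorem 4.3.* Assumption 3.3 holds with $a=\kappa^{-1/2}$ in the first case, by Lemma 4.1. It holds with $a=1/8$ in the second case, by Lemma 4.2. The claims follow from Theorem 3.4 and Corollaries 3.5 and 3.6. ∎
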